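\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[1]

\begin{document}

\title{The exact gap between the Alexia and Shapley values in Big Boss games and other games with a veto player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola and Meca proved that, in a Big Boss game, the difference between the $\tau$-value and the Shapley value is largest for the Big Boss. On these games the $\tau$-value equals the Alexia value, the average of the lexicographic maxima of the core. We show that, in this form, their inequality holds in every balanced game with a veto player $b$. That is, the difference $d$ between the Alexia and Shapley values satisfies $d_i\le d_b$ without monotonicity or the union property. For monotonic games with a veto player and $n\ge3$ players we also prove the opposite bound $d_i\ge-\frac{n-2}{2}d_b$. These results are complete: every zero-sum vector satisfying the first inequality comes from a balanced game with veto player $b$, and every zero-sum vector satisfying both comes from a Big Boss game. We obtain the exact range for clan games as well, characterize convexity, and extend the projected Shapley value to monotonic games with veto players. Finally, in a uniformly distributed Big Boss game, the projected Shapley value pays the weak players their full marginal contributions except with probability $\exp(-\Theta(2^n))$.

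\bigskip\noindent\textbf{Key words:} Big Boss games, clan games, veto players, Shapley value, $\tau$-value, Alexia value

\noindent\textbf{AMS Subject classification:} 91A12
\end{abstract}

\newpage

\section{Introduction}

Many allocation problems involve an agent without whom nothing can be produced, such as a landowner or the only holder of a piece of information \citep{muto89}. The Big Boss games of \citet{muto88} model these situations by three conditions: there is a veto player, the game is monotonic, and a group of weak players contributes at least as much to the grand coalition as its members do separately. The last condition is called the union property. It makes the core a parallelotope, whose center is both the $\tau$-value and the nucleolus.

Larger classes have also been studied. \citet{potters89} replace the Big Boss by a clan of veto players. Without the union property, \citet{arin97} analyze the nucleolus and the kernel of games with a veto player, and \citet{bahel16} analyzes their core and bargaining set. In another line of work, \citet{tijs05} and \citet{tijs11} introduce the Alexia value, which averages the lexicographic maxima of the core. They show that it equals the Shapley value on convex games and the nucleolus on Big Boss games, and they compute it for clan games. Lexicographic allocations are studied further by \citet{funaki07} and \citet{nunez17}.

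Two earlier results are closest to ours. \citet{muto88} show that the Shapley value $\phi$ pays the Big Boss $b$ at most what the $\tau$-value does, with equality exactly for convex games. \citet[Theorem 3.7]{gm25} strengthen this to
\begin{equation}\label{gm}
\tau_i(v)-\phi_i(v)\le\tau_b(v)-\phi_b(v)\qquad\text{for every weak player }i.
\end{equation}
They use (\ref{gm}) to locate the projection of the Shapley value onto a diagonal of the core, which they call the PSV allocation, and they propose extending their results to clan games. We know of no later improvement of (\ref{gm}).

In this paper we weaken the hypotheses of (\ref{gm}) and strengthen its conclusion. Read literally, the inequality fails for a three-player clan game. However, on Big Boss games it is equally a statement about the gap $d$ between the Alexia value and the Shapley value. We prove that $d_i\le d_b$ in \emph{every} balanced game with a veto player $b$. If the game is also monotonic and has $n\ge3$ players, we prove that
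\[
-\frac{n-2}{2}\,d_b\le d_i\le d_b .
\]
The left inequality is new for Big Boss games too. Moreover, every zero-sum vector that satisfies both inequalities is the gap of a Big Boss game. Thus we determine the exact range of $\tau-\phi$ on Big Boss games, and we find that dropping the union property does not enlarge the range of the gap. The proof of (\ref{gm}) by \citet{gm25} rests on a closed formula for the center of the core, which is not available in this generality. Instead, we compare each lexicographic maximum with a marginal vector and use an exchange property of the former.

We then apply these results to convexity and to the PSV allocation, and we find the best constant in a bound on the failure of (\ref{gm}) for monotonic games without the union property. We also take up the prediction, made by \citet{gm25} from simulations, that with more than 15 players the PSV allocation almost always gives the weak players their marginal contributions. We prove it for the uniform distribution on Big Boss games.

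Section \ref{pre} fixes the notation. Section \ref{main} contains the main theorem and its consequences, Section \ref{many} treats random games, and Section \ref{con} gives some closing remarks. All proofs are in the Appendix.

\section{Preliminaries on cooperative games}\label{pre}

A game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. \emph{We assume $n\ge3$ throughout.} For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and $\|x\|$ is its Euclidean norm. The indicator vector of $S$ is $\one_S$, and $\one_i=\one_{\{i\}}$. We omit the argument $v$ when the game is clear. The contribution of a coalition $T$ to the grand coalition is
\[
h(T):=v(N)-v(N\setminus T),
\]
and $M_i:=h(\{i\})$ is the marginal contribution of player $i$. The core is
\[
Core(N,v)=\{x\in\mathbb R^N: x(N)=v(N),\ x(T)\le h(T)\text{ for all }T\subseteq N\}.
\]
A game is balanced if its core is nonempty. It is monotonic if $v(S)\le v(T)$ whenever $S\subseteq T$, and convex if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$.

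Given an order $\sigma$ of $N$, let $T^\sigma_k=\{\sigma(1),\dots,\sigma(k)\}$ and $T_0^\sigma=\emptyset$. The vector $x^\sigma$ defined by $x^\sigma_{\sigma(k)}=h(T^\sigma_k)-h(T^\sigma_{k-1})$ is the usual marginal vector of the reverse order. The Shapley value \citep{shapley53} is therefore $\phi(v)=\frac1{n!}\sum_\sigma x^\sigma$. A game is convex if and only if all its marginal vectors belong to the core \citep{shapley71,ichiishi81}.

For a balanced game, let $L^\sigma$ be the core allocation obtained by maximizing the payoff of $\sigma(1)$, then that of $\sigma(2)$, and so on. The Alexia value is $\AL(v)=\frac1{n!}\sum_\sigma L^\sigma$. It equals $\phi(v)$ when $v$ is convex \citep{tijs11}. The $\tau$-value \citep{tijs81} is the vector with total $v(N)$ on the segment joining $M$ to the vector $\ell$ given by $\ell_i=\max_{S\ni i}\,[v(S)-M(S\setminus\{i\})]$.

Player $b$ is a veto player if $v(S)=0$ whenever $b\notin S$. We fix one such player, although there may be others, and write
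\[
W=N\setminus\{b\},\qquad \mu=M(W),\qquad g(T)=h(T)-M(T)\quad(T\subseteq W).
\]
Directly from the definitions, $x$ is in the core if and only if $x_b=v(N)-x(W)$ and the restriction of $x$ to $W$ lies in
\begin{equation}\label{P}
P=\{z\in\mathbb R^W: z\ge0,\ z(T)\le h(T)\text{ for all }T\subseteq W\}.
\end{equation}
The set $P$ is downward closed: if $0\le z'\le z$ and $z\in P$, then $z'\in P$. A monotonic game with a veto player is balanced, since $0\in P$.

Let $b\in C\subseteq N$. We call $v$ a clan game with clan $C$ if it is monotonic, all members of $C$ are veto players, and the union property holds: $g(T)\ge0$ for all $T\subseteq N\setminus C$. A Big Boss game is a clan game with $C=\{b\}$. The core of a clan game consists of the vectors $x\ge0$ with $x(N)=v(N)$ and $x_i\le M_i$ for $i\notin C$ \citep{potters89}. In $L^\sigma$, a player $i\notin C$ receives $M_i$ if he precedes the whole clan and receives $0$ otherwise. Hence, as in \citet{tijs11},
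\begin{equation}\label{clan}
\AL_i(v)=\frac{M_i}{|C|+1}\qquad(i\notin C).
\end{equation}
In a Big Boss game $\tau_i(v)=M_i/2$ for $i\in W$ \citep{muto88}, so that $\AL(v)=\tau(v)$.

\section{The gap and the projected Shapley value for games with a veto player}\label{main}

On Big Boss games the $\tau$-value, the nucleolus and the Alexia value coincide, so each of them is a candidate for extending (\ref{gm}). The following example rules out the first two.

\begin{example}
Let $n=3$, $v(\{1,2\})=15$, $v(N)=30$, and $v(S)=0$ otherwise. This is a clan game with clan $\{1,2\}$, and $\phi=\AL=(12.5,12.5,5)$. The $\tau$-value is $(12,12,6)$ and the nucleolus is $(11.25,11.25,7.5)$. Compared with $\phi$, both favor the weak player at the expense of the veto players.
\end{example}

We therefore study the \emph{gap}
\[
d(v):=\AL(v)-\phi(v),
\]
which satisfies $d(N)=0$. We describe it through the amounts that groups of players fail to collect when they are served first.

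\begin{definition}[Slack of a queue]
Let $v$ be a balanced game with veto player $b$. A queue is a nonempty sequence $\pi=(i_1,\dots,i_t)$ of distinct players of $W$. Its length is $|\pi|=t$. With $T=\{i_1,\dots,i_t\}$, its slack and its weight are
\[
s(\pi):=h(T)-L^\sigma(T),\qquad w(\pi):=\frac{(n-t-1)!}{n!}\,s(\pi),
\]
where $\sigma$ is any order that begins with $\pi$.
\end{definition}

The first $t$ payoffs of $L^\sigma$ depend only on $\pi$, so the slack is well defined. It is nonnegative because $L^\sigma$ is in the core. In a Big Boss game $s(\pi)=g(T)$.

\begin{proposition}\label{rep}
Let $v$ be a balanced game with veto player $b$, and let $i\in W$. Then, summing over queues,
\[
d_b=\sum_\pi w(\pi),\qquad
d_i=\sum_{\pi\text{ without }i}w(\pi)\;-\sum_{\pi\text{ ending in }i}(n-|\pi|)\,w(\pi).
\]
\end{proposition}

Without the union property, the slack may depend on the order within the queue.

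\begin{example}
Let $n=4$ and $b=1$. The coalitions that contain player $1$ have the following worths, and all others have worth zero:
\[
\begin{array}{c|cccccccc}
S&1&12&13&14&123&124&134&1234\\\hline
v(S)&0&24&0&24&24&24&24&48
\end{array}
\]
This game is monotonic, but it is neither convex nor a clan game. The queue $(2,3,4)$ collects $24+0+24$ and has no slack, whereas $(3,2,4)$ collects $24+0+0$. The only queues with positive slack are $(3,2,4)$ and $(3,4,2)$, each of weight $1$. Proposition \ref{rep} gives $d=(2,-1,0,-1)$. Indeed, $\AL=(24,9,6,9)$ and $\phi=(22,10,6,10)$.
\end{example}

The two queues with positive slack in this example differ only in their last two places, and their slacks are equal. This holds in general.

\begin{proposition}\label{swap}
In a balanced game with a veto player, exchanging the last two players of a queue does not change its slack. If the game is monotonic, every queue of length one has slack zero.
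\end{proposition}

We can now state the main result. For $b\in C\subseteq N$, define the cone
\[
K_C:=\Big\{z\in\mathbb R^N:\ z(N)=0,\quad z_j=z_b\ \ (j\in C),\quad -\tfrac{n-2}{2}\,z_b\le z_i\le z_b\ \ (i\notin C)\Big\}.
\]

\begin{theorem}\label{thm}
Let $n\ge3$ and $b\in N$.
\begin{itemize}
\item[(a)] Every balanced game with veto player $b$ satisfies
\[
\AL_i(v)-\phi_i(v)\le\AL_b(v)-\phi_b(v)\qquad\text{for all }i\in W.
\]
Conversely, every $z\in\mathbb R^N$ with $z(N)=0$ and $z_i\le z_b$ for all $i$ is the gap of such a game.
\item[(b)] Every monotonic game with veto player $b$ also satisfies
\[
\AL_i(v)-\phi_i(v)\ge-\frac{n-2}{2}\,\big(\AL_b(v)-\phi_b(v)\big)\qquad\text{for all }i\in W.
\]
\item[(c)] Let $b\in C\subseteq N$. The gaps of the monotonic games in which all members of $C$ are veto players form exactly the cone $K_C$, and so do the gaps of the clan games with clan $C$. Moreover, if $M_i>0$ $(i\notin C)$ and $v(N)>M(N\setminus C)$ are prescribed, then every sufficiently small vector of $K_C$ is the gap of a clan game with these data.
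\end{itemize}
\end{theorem}

The data in part (c) determine the core. So the constants in (a) and (b) cannot be improved even among Big Boss games that share such a core. For Big Boss games the theorem takes the following form, to which we add the cases of equality.

\begin{corollary}\label{bb}
A vector $z$ equals $\tau(v)-\phi(v)$ for some Big Boss game $v$ with Big Boss $b$ if and only if
\[
z(N)=0\qquad\text{and}\qquad-\frac{n-2}{2}\,z_b\le z_i\le z_b\quad\text{for all }i\in W.
\]
In such a game, the upper bound is attained at $i$ if and only if $g$ vanishes on all subsets of $W$ containing $i$. The lower bound is attained at $i$ if and only if $g$ vanishes everywhere except possibly on pairs containing $i$.
\end{corollary}

For $n=3$ the corollary forces $z_i=-z_b/2$ for both weak players. This explains the vector $(17,-8.5,-8.5)$ that \citet[Example 3.3]{gm25} find in a game with very unequal weak players.

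The next corollary extends the characterization of convexity by \citet{muto88} to all balanced games with a veto player. For monotonic games, it also shows that the gap of the veto player controls the whole gap.

\begin{corollary}\label{conv}
Let $v$ be a balanced game with veto player $b$. Then $\phi_b(v)\le\AL_b(v)$, and the following are equivalent: (i) $\phi_b(v)=\AL_b(v)$; (ii) $\phi(v)=\AL(v)$; (iii) $v$ is convex. If $v$ is monotonic, then $\|d\|\le\sqrt{n(n-2)/2}\;d_b$, and this constant is optimal.
\end{corollary}

One may prefer to keep the $\tau$-value outside the class of Big Boss games. In that case (\ref{gm}) needs an error term, proportional to the largest violation of the union property.

\begin{proposition}\label{tau}
Let $v$ be a monotonic game with veto player $b$, and let $\varepsilon=\max_{T\subseteq W}[M(T)-h(T)]$. Then, for all $i\in W$,
\[
\tau_i(v)-\phi_i(v)\le\tau_b(v)-\phi_b(v)+\Big(\frac34-\frac1{n-1}\Big)\varepsilon .
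\]
The coefficient of $\varepsilon$ is optimal for every $n\ge3$.
\end{proposition}

We turn to the PSV allocation. \citet{gm25} project the Shapley value onto the diagonal of the core that starts at the best allocation for the Big Boss and passes through the $\tau$-value. The Alexia value lets us define this segment more generally.

\begin{definition}[PSV allocation]\label{defpsv}
Let $v$ be a monotonic game and let $C\ni b$ be a set of veto players. Suppose that $|N\setminus C|\ge2$ and that $M_i>0$ for some $i\notin C$. Put $e_0=\frac{v(N)}{|C|}\one_C$ and $u=\AL(v)-e_0$. The diagonal is the set of core allocations of the form $e_0+\lambda u$ with $\lambda\ge0$. The PSV allocation is the point of the diagonal closest to $\phi(v)$.
\end{definition}

A player $i\notin C$ receives $M_i$ when he comes first, so $u_i=\AL_i\ge M_i/n$ and $u\ne0$. The projection of $\phi$ onto the whole line through $e_0$ and $\AL$ has parameter $\lambda^v:=\langle\phi-e_0,u\rangle/\|u\|^2$. For a Big Boss game and $C=\{b\}$, the diagonal ends at $e_1:=e_0+2u$, which pays $M_i$ to each weak player, and we recover the original definition.

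\begin{proposition}\label{psv}
In the setting of Definition \ref{defpsv}, let $a_-$ be the mean of the two smallest numbers among $\AL_i(v)$, $i\notin C$, and let $a_+$ be the mean of the two largest.
\begin{itemize}
\item[(a)] We have
\[
1+\frac{n\,a_-\,d_b}{\|u\|^2}\le\lambda^v\le1+\frac{n\,a_+\,d_b}{\|u\|^2},
\]
and each bound is attained by a nonconvex clan game. The PSV allocation gives every $i\notin C$ at least $\AL_i(v)$, which equals $M_i/(|C|+1)$ in a clan game.
\item[(b)] If at most one player outside $C$ has $M_i=0$, then $v$ is convex if and only if the PSV allocation equals $\AL(v)$.
\item[(c)] Every nonzero vector $(M_i)_{i\in W}\ge0$ with at least two zero entries is the vector of marginal contributions of a nonconvex Big Boss game whose PSV allocation equals $\tau(v)$.
\end{itemize}
\end{proposition}

For Big Boss games, \citet{gm25} prove that $\lambda^v\ge1$, and they prove (b) when all $M_i$ are positive. We follow their way of passing from the gap to the projection. Part (c) shows that the hypothesis of (b) cannot be weakened.

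\section{Probabilistic analysis of games with many weak players}\label{many}

\citet{gm25} simulate Big Boss games with up to 11 players and fit log-normal distributions to the position of the projection. By extrapolation, they predict that the PSV allocation is almost always $e_1$ when $n>15$. Their games are generated one coalition size at a time. We use a different model, the uniform distribution, and make no claim about their sampling scheme or their fit.

The Big Boss games with Big Boss $b$ and $v(N)=1$ form a polytope. Let $p_n$ be the probability that the PSV allocation differs from $e_1$ when $v$ is drawn uniformly from it.

\begin{theorem}\label{rand}
There is an absolute constant $\kappa>0$ such that, for all $n\ge16$,
\[
2^{-2^n}\le p_n\le\min\big\{10^{-7},\,e^{-\kappa 2^n}\big\}.
\]
\end{theorem}

The reason is that large marginal contributions restrict, through the union property, the worths of exponentially many coalitions. In a typical game the marginal contributions are therefore small compared with the total that the Shapley value awards to the weak players.

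\section{Concluding Remarks}\label{con}

Once it is stated for the Alexia value, the inequality of Guardiola and Meca needs only a veto player and a nonempty core. Monotonicity adds exactly one family of inequalities on the gap, and the union property adds none. In particular, the results on the position of the PSV allocation extend to clan games, with $1/(|C|+1)$ in place of $1/2$.

Two questions remain. Theorem \ref{thm}(c) describes the gaps of clan games with a prescribed core only near the origin, and it would be useful to know all of them. One could also ask for the exact range of the gap when the orders are not equally likely, as for weighted Shapley values.

\newpage
\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{rep}]
Fix an order $\sigma$ and put $s_k=h(T_k^\sigma)-L^\sigma(T_k^\sigma)$. Then $s_0=s_n=0$ and $L^\sigma_{\sigma(k)}-x^\sigma_{\sigma(k)}=s_{k-1}-s_k$. Hence
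\begin{equation}\label{tele}
L^\sigma-x^\sigma=\sum_{k=1}^{n-1}s_k\,\big(\one_{\sigma(k+1)}-\one_{\sigma(k)}\big).
\end{equation}

The players who follow $b$ receive zero in $L^\sigma$. Otherwise we could transfer their payoffs to $b$. Since $P$ is downward closed, this would give a lexicographically larger core allocation. Consequently, if $b\in T_k^\sigma$, then $L^\sigma(T_k^\sigma)=v(N)=h(T_k^\sigma)$ and $s_k=0$. If $b\notin T^\sigma_k$, then $s_k$ is the slack of the queue $(\sigma(1),\dots,\sigma(k))$.

Given a queue $\pi=(i_1,\dots,i_t)$ and one of the $n-t$ players $j$ outside it, exactly $(n-t-1)!$ orders begin with $(i_1,\dots,i_t,j)$. Averaging (\ref{tele}) over all orders therefore gives
\[
d=\sum_{\pi=(i_1,\dots,i_t)}w(\pi)\,\big(\one_{N\setminus\{i_1,\dots,i_t\}}-(n-t)\one_{i_t}\big).
\]
As $b$ belongs to no queue, the two formulas are coordinates of this identity.
\end{proof}

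\begin{proof}[Proof of Proposition \ref{swap}]
Consider a queue $(\pi',i,j)$, where $\pi'$ may be empty. Let $z\in P$ give the members of $\pi'$ their lexicographic payoffs and give zero to the other members of $W$. Because $P$ is downward closed, the payoffs of later players can be set to zero at each step of the maximization. So $i$ receives the largest $p$ with $z+p\one_i\in P$, and $j$ then receives the largest $q$ with $z+p\one_i+q\one_j\in P$.

Let $A_i$, $A_j$ and $A_{ij}$ be the minima of $h(T)-z(T)$ over the sets $T\subseteq W$ for which $T\cap\{i,j\}$ equals $\{i\}$, $\{j\}$ and $\{i,j\}$, respectively. These numbers are nonnegative. By (\ref{P}),
\[
p=\min\{A_i,A_{ij}\},\qquad q=\min\{A_j,A_{ij}-p\}.
\]
Thus
\[
p+q=\min\{A_i+A_j,\ A_{ij}+A_j,\ A_{ij}\}=\min\{A_i+A_j,\ A_{ij}\}.
\]
This is symmetric in $i$ and $j$, so $s(\pi',i,j)=s(\pi',j,i)$.

If $v$ is monotonic, then so is $h$, and hence $M_i\one_i\in P$. A player $i\in W$ who comes first then receives $M_i=h(\{i\})$.
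\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
(a) All weights are nonnegative, so Proposition \ref{rep} gives $d_i\le d_b$.

Conversely, let $z(N)=0$ and $y_i:=z_b-z_i\ge0$ for $i\in W$. Note that $y(W)=nz_b$. A game with veto player $b$ is determined by $v(N)$ and the values of $h$ on subsets of $W$. Take $v(N)=(n-1)y(W)$, $h(\{i\})=(n-1)y_i$, and $h(T)=0$ for $T\subseteq W$ with $|T|\ge2$. Then $h\ge0$ and $h(W)=0$, so $P=\{0\}$ and the game is balanced. The queue $(i)$ has weight $y_i/n$, and longer queues have weight zero. By Proposition \ref{rep}, $d_b=z_b$ and
\[
d_i=\Big(z_b-\frac{y_i}{n}\Big)-(n-1)\frac{y_i}{n}=z_i .
\]

(b) Let $\omega$ be the total weight of the queues ending in $i$. By Proposition \ref{swap}, only queues of length at least two contribute to $\omega$. Exchanging the last two players maps these queues bijectively onto the queues in which $i$ is next to last, and it preserves weights. The two families are disjoint, so $2\omega\le\sum_\pi w(\pi)=d_b$. Proposition \ref{rep} now yields
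\begin{equation}\label{chain}
d_i\ \ge\ -\sum_{\pi\text{ ending in }i}(n-|\pi|)\,w(\pi)\ \ge\ -(n-2)\,\omega\ \ge\ -\frac{n-2}{2}\,d_b .
\end{equation}

(c) If $j$ is another veto player, applying (a) to both $b$ and $j$ gives $d_j=d_b$. Together with (a) and (b), this shows that all the gaps in question lie in $K_C$.

For the converse, let $R=N\setminus C$. For each pair $\{i,j\}\subseteq R$ put
\[
r^{ij}=\one_N-\frac n2\,\one_{\{i,j\}} .
\]
Take $z\in K_C$ with $z\ne0$. Its largest coordinate is $z_b$ and its sum is zero, so $z_b>0$. The numbers $q_i=2(z_b-z_i)/(nz_b)$ vanish on $C$, lie in $[0,1]$, and add up to $2$. The vertices of the polytope $\{q\in[0,1]^R:q(R)=2\}$ are the indicator vectors of pairs. Since $z=z_b(\one_N-\frac n2q)$, we obtain
\begin{equation}\label{pairs}
z=z_b\sum_{\{i,j\}\subseteq R}\beta_{ij}\,r^{ij},\qquad\beta_{ij}\ge0,\quad\sum\beta_{ij}=1 .
\end{equation}

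Now fix $M_i>0$ for $i\in R$, and $V>M(R)$. Let $v_0(S)=V-M(N\setminus S)$ if $C\subseteq S$, and $v_0(S)=0$ otherwise. This clan game is a nonnegative combination of the unanimity games of $C$ and of $C\cup\{i\}$, $i\in R$. Hence it is convex and $d(v_0)=0$.

Define $v$ by lowering $v_0(N\setminus\{i,j\})$ by an amount $c_{ij}$ for each pair $\{i,j\}\subseteq R$, where
\[
0\le c_{ij}\le\min\Big\{V-M(R),\ \min_{k\in R}M_k\Big\}.
\]
Removing a member of $R$ from $N\setminus\{i,j\}$ lowers $v_0$ by at least $\min_kM_k$, and removing a member of $C$ lowers it by at least $V-M(R)$. So $v$ is monotonic. The worth of $N$ and the marginal contributions are unchanged, and the union property still holds. Thus $v$ is a clan game with the same core as $v_0$, and $d(v)=\phi(v_0)-\phi(v)=\phi(v_0-v)$.

Consider the game with worth $1$ at $N\setminus\{i,j\}$ and $0$ elsewhere. Its Shapley value is $-\frac1{n(n-1)}$ for $i$ and $j$, and $\frac{2}{n(n-1)(n-2)}$ for every other player. By linearity,
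\[
d(v)=\frac{2}{n(n-1)(n-2)}\sum_{\{i,j\}\subseteq R}c_{ij}\,r^{ij}.
\]
By (\ref{pairs}), every sufficiently small $z\in K_C$ has this form. Multiplying a game by a positive constant multiplies its gap by that constant, so all of $K_C$ is attained.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bb}]
The first claim is Theorem \ref{thm}(c) with $C=\{b\}$. Recall that a queue with set of players $T$ has slack $g(T)$. By Proposition \ref{rep}, $d_i=d_b$ if and only if every queue containing $i$ has weight zero.

Equality in the first step of (\ref{chain}) forces $g(T)=0$ when $i\notin T$. Equality in the second forces $g(T)=0$ when $i\in T$ and $|T|\ge3$. Also $g$ vanishes on singletons by definition. Conversely, if $g$ is supported on pairs containing $i$, all three steps are equalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conv}]
By Proposition \ref{rep}, $d_b\ge0$. If $d_b=0$, all slacks vanish, and (\ref{tele}) gives $x^\sigma=L^\sigma\in Core(N,v)$ for every $\sigma$. Hence $v$ is convex. Convexity implies (ii), as recalled in Section \ref{pre}, and (ii) implies (i).

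The norm bound follows from (\ref{pairs}) with $C=\{b\}$, because $\|r^{ij}\|^2=n(n-2)/2$. It is attained when $d=r^{ij}$, which is possible by Theorem \ref{thm}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{tau}]
Let $U_i$ be the set consisting of $i$ and his predecessors in a uniformly random order of $W$. Subtracting the Shapley formulas for $b$ and $i$ gives
\[
\phi_b-\phi_i=\sum_{S\subseteq W\setminus\{i\}}\frac{|S|!\,(n-2-|S|)!}{(n-1)!}\,\big[h(S\cup\{b\})-h(S\cup\{i\})\big].
\]
Here $h(S\cup\{b\})=v(N)$, and the coefficient is the probability that $U_i=S\cup\{i\}$. Each other member of $W$ lies in $U_i$ with probability $1/2$. Therefore
\begin{equation}\label{diff}
v(N)-\phi_b+\phi_i=\E\,h(U_i)=\frac{\mu+M_i}{2}+\E\,g(U_i).
\end{equation}

If $\mu=0$, then $\varepsilon=0$ and $v$ is a Big Boss game, so Corollary \ref{bb} applies. Assume $\mu>0$, and note that $0\le\varepsilon\le\mu$. Since $M\ge0$ and $M_b=v(N)\ge v(S)$ for all $S$, we have $\ell_j=0$ for $j\in W$. Also $\ell_b=v(N)-\mu+\varepsilon$. It follows that
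\[
\tau_j=\theta M_j\quad(j\in W),\qquad\tau_b=v(N)-\theta\mu,\qquad\text{where }\theta=\frac{\mu-\varepsilon}{2\mu-\varepsilon}.
\]
Combining this with (\ref{diff}), we get
\begin{equation}\label{err}
(\tau_i-\phi_i)-(\tau_b-\phi_b)=-\E\,g(U_i)-\frac{(\mu+M_i)\,\varepsilon}{2(2\mu-\varepsilon)} .
\end{equation}
We have $g\ge-\varepsilon$ and $g(\{i\})=0$, and $U_i=\{i\}$ with probability $\frac1{n-1}$. So $-\E\,g(U_i)\le(1-\frac1{n-1})\varepsilon$. The fraction in (\ref{err}) is at least $\varepsilon/4$, and the inequality follows.

For optimality, take $M_i=1$ and $M_j=k\ge1$ for $j\in W\setminus\{i\}$. Let $h(T)=M(T)-1$ for $T\subseteq W$ with $|T|\ge2$, and let $v(N)=\mu$. This game is monotonic and has $\varepsilon=1$. As $k\to\infty$, the right side of (\ref{err}) tends to $1-\frac1{n-1}-\frac14$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{psv}]
A veto player who comes first receives all of $v(N)$. Thus $e_0$ is the average of $L^\sigma$ over the orders that begin in $C$. The average over the remaining orders is $e_0+\frac{n}{n-|C|}u$. Both points are in the core. So the diagonal corresponds to an interval $0\le\lambda\le\bar\lambda$ with $\bar\lambda>1$, and the PSV allocation is $e_0+\min\{\lambda^v,\bar\lambda\}\,u$.

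(a) Since $\phi-e_0=u-d$, we have $(\lambda^v-1)\|u\|^2=-\langle d,u\rangle$. Since $u(N)=0$, we have $-\langle r^{ij},u\rangle=\frac n2(\AL_i+\AL_j)$ for $i,j\notin C$. Writing $d$ as in (\ref{pairs}), with arbitrary weights $\beta_{ij}$ if $d=0$, we obtain
\[
(\lambda^v-1)\|u\|^2=n\,d_b\sum_{\{i,j\}\subseteq N\setminus C}\beta_{ij}\,\frac{\AL_i+\AL_j}{2}.
\]
This proves both bounds. By Theorem \ref{thm}(c), we may fix the core, and hence $\AL$, and take $d$ to be a small positive multiple of any $r^{ij}$. So each bound is attained by a nonconvex clan game. Finally, $a_-\ge0$ gives $\min\{\lambda^v,\bar\lambda\}\ge1$, so each $i\notin C$ receives at least $\AL_i$.

(b) As $\AL_i\ge M_i/n$, the hypothesis gives $a_->0$. Because $\bar\lambda>1$, the PSV allocation equals $\AL$ if and only if $\lambda^v=1$. By (a) this is equivalent to $d_b=0$, and by Corollary \ref{conv} to convexity.

(c) Let $Z=\{i\in W:M_i=0\}$. Put $v(N)=\mu$, $h(Z)=\min_{k\in W\setminus Z}M_k$, and $h(T)=M(T)$ for all other $T\subseteq W$. Since $|Z|\ge2$, this is a Big Boss game with the given marginal contributions. It is not convex, because $g(Z)>0$ implies $d_b>0$. By Corollary \ref{bb}, $d_k=d_b$ for $k\in W\setminus Z$, while $u_i=0$ for $i\in Z$. Hence $-\langle d,u\rangle=\sum_{i\in W}(d_b-d_i)u_i=0$, and $\lambda^v=1$.
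\end{proof}

\begin{proof}[Proof of Theorem \ref{rand}]
Put $m=n-1$ and $D=2^m-m-2$. We identify a game with the restriction of $h$ to subsets of $W$. The polytope of games is then defined by monotonicity of $h$, $0\le h\le1$, and $h(T)\ge M(T)$. Almost surely $\mu>0$. The vector $2u$ has coordinates $M_i$ on $W$ and $-\mu$ at $b$. By (\ref{diff}), the number $\rho:=\lambda^v/2$ satisfies
\begin{equation}\label{rho}
\rho=\frac{\sum_{i\in W}M_i\,\E\,h(U_i)}{\sum_{i\in W}M_i(\mu+M_i)}
=\frac12+\frac{\sum_{i\in W}M_i\,\E\,g(U_i)}{\sum_{i\in W}M_i(\mu+M_i)} ,
\end{equation}
and $p_n=\Pr(\rho<1)$. The polytope is a pyramid with apex $h=0$ over its facet $Q=\{h:h(W)=1\}$, and $\rho$ is invariant under scaling of $h$. We may therefore take $h$ uniform on $Q$, which has dimension $D+m=2^m-2$.

\emph{The lower bound.} The function $h_0(T)=|T|/m$ belongs to $Q$. On the subset $\frac34h_0+\frac14Q$ of $Q$ we have $\mu\ge\frac34$ and $g\le\frac14$, so (\ref{rho}) gives $\rho\le\frac12+\frac13$. Hence $p_n\ge4^{-(D+m)}\ge2^{-2^n}$.

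\emph{Slices of $Q$.} Let $O$ be the polytope of monotonic functions with values in $[0,1]$ on the $D$ sets $T\subseteq W$ with $2\le|T|\le m-1$. Let $\nu$ be the uniform probability on $O$. Up to a null set, $O$ is a disjoint union of simplices, each given by a total ordering of the coordinates \citep{stanley86}. It follows that
\begin{itemize}
\item[$(*)$] every symmetric function of the $D$ coordinates has the same distribution under $\nu$ as it has for $D$ independent uniform variables on $[0,1]$.
\end{itemize}

On $Q$, the vector $M=(M_i)_{i\in W}$ ranges over the simplex $\Delta=\{M\ge0:\mu\le1\}$, of volume $1/m!$. The slice of $Q$ over $M$ is
\[
F_M=\{h\in O:h(T)\ge M(T)\text{ for all }T\}.
\]
It contains every $h\in O$ whose values are all at least $\mu$. So $\nu(F_M)\ge(1-\mu)^D$ by $(*)$, and
\[
\int_\Delta\nu(F_M)\,dM\ge\int_\Delta(1-\mu)^D\,dM=\frac{D!}{(D+m)!}.
\]
Let $G_M$ be the part of $F_M$ on which $\rho<1$. Then
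\begin{equation}\label{slice}
p_n=\frac{\int_\Delta\nu(G_M)\,dM}{\int_\Delta\nu(F_M)\,dM}\le\binom{D+m}{m}\sup_M\nu(G_M)\le\frac{2^{m^2}}{m!}\,\sup_M\nu(G_M).
\end{equation}
By the Brunn--Minkowski inequality, $\nu(F_M)^{1/D}$ is a concave function of $M$ on $\Delta$. It is also symmetric, so it does not decrease when every $M_i$ is replaced by $\mu/m$. Thus
\begin{equation}\label{sym}
\nu(G_M)\le\nu(F_M)\le\nu\big\{h:\ h(T)\ge\mu|T|/m\text{ for all }T\big\}.
\end{equation}
Finally, (\ref{rho}) shows that if $\rho<1$, then
\begin{equation}\label{bad}
\E\,h(U_i)<2\mu\quad\text{for some }i\in W .
\end{equation}

\emph{The numerical bound.} Since $U_i=W$ with probability $1/m$, condition (\ref{bad}) implies $\mu>1/(2m)$. The event in (\ref{sym}) then requires all $D$ coordinates to exceed $1/m^2$. By $(*)$ and (\ref{slice}),
\[
\ln p_n\le m^2\ln2-\ln m!-D/m^2 .
\]
For $m=15$ the right side is less than $156-27.8-145.5<-17$. For $m\ge16$ we have $2^m\ge m^4$, so it is at most $1-(1-\ln2)m^2<-17$. Hence $p_n<e^{-17}<10^{-7}$ for all $n\ge16$.

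\emph{The rate.} We use the inequality of \citet{hoeffding63}: the mean of $D$ independent variables with values in $[0,1]$ falls at least $\delta$ below its expectation with probability at most $e^{-2\delta^2D}$. As $m\to\infty$, only $o(D)$ subsets of $W$ have size outside $[m/4,3m/4]$. We distinguish two cases.

Suppose that $\mu\ge1/40$. On the event in (\ref{sym}), $h(T)\ge1/160$ whenever $|T|\ge m/4$. For large $m$, the proportion of coordinates below $1/160$ is therefore at most $1/320$. By $(*)$, $\nu(G_M)\le e^{-2D/320^2}$.

Suppose that $\mu<1/40$. Let $\bar h_t$ be the mean of $h$ over the $t$-subsets of $W$, which is nondecreasing in $t$. The number of predecessors of $b$ in a random order is uniform on $\{0,\dots,m\}$, so $v(N)-\phi_b=\frac1n\sum_{t=0}^m\bar h_t$. Monotonicity gives $\phi_i\ge0$. Hence (\ref{diff}) and (\ref{bad}) imply that, on $G_M$,
\[
\frac1n\sum_{t=0}^m\bar h_t<\frac1{20}.
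\]
If $t\le3m/4$, at least $n/4$ terms of this sum are at least $\bar h_t$, so $\bar h_t<1/5$. For large $m$, the mean of the $D$ coordinates is thus at most $1/4$. By $(*)$, $\nu(G_M)\le e^{-D/8}$.

In both cases the threshold on $m$ does not depend on $M$. Since $2^{m^2}=e^{o(D)}$, inequality (\ref{slice}) gives $p_n\le e^{-\kappa2^n}$ for some $\kappa>0$ and all large $n$. As $p_n<10^{-7}$ for every $n\ge16$, we can decrease $\kappa$ so that this holds for all $n\ge16$.
\end{proof}

\end{document}
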